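\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{coroll}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\def\EE{\mathsf E}\def\CC{\mathcal C}\def\DD{\mathcal D}\def\R{\mathbb R}
\def\eps{\varepsilon}\def\re{\operatorname{Re}}\def\im{\operatorname{Im}}

\begin{document}
\title{\textbf{On the structure of the free-boundary\\ in finite-horizon optimal stopping of one dimensional\\ Brownian motion with analytic gain}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We describe the stopping set of finite-horizon optimal stopping problems for one dimensional Brownian motion, without assuming monotonicity or a given number of boundaries. The free-boundary is supposed bounded locally in time, and near it the gain function is real analytic with strictly negative drift. We prove that before maturity the free-boundary consists of analytic arcs $x=b(t)$ and a closed countable set of exceptional points. These points can accumulate only at times when two different degeneracies occur at once, and such times are locally finite. If moreover the time sections of the stopping set are intervals, then over each compact subinterval of $(0,T)$ the stopping set has finitely many components and its boundary has finitely many arcs and exceptional points. An example shows that analyticity near only one part of the free-boundary does not give these conclusions, even for that part.
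\end{abstract}

\noindent\textbf{MSC2020 Classification:} 60G40, 60J65, 35R35, 35B60.

\noindent\textbf{Key words:} optimal stopping, parabolic obstacle problem, analytic free-boundaries, singular points, unique continuation.

\section{Introduction}

This paper concerns the shape of the stopping set in problems of the form
\begin{equation}\label{intro}
\sup_{0\le\tau\le T-t}\EE\big[G(t+\tau,x+B_\tau)\big],
\end{equation}
where $B$ is a one dimensional Brownian motion. Such a problem is usually solved by showing that the stopping set is bounded by finitely many curves, proving that these are continuous, and characterising them by integral equations (cf.~\cite{PS}). When $G$ depends on time the first step is not automatic. Stopping regions may appear, merge and vanish, as they do for American options with time-dependent rates \cite{IK}. We ask how often this can happen.

The probabilistic regularity theory takes the shape of the stopping set as given. De Angelis \cite{DeA} considers a single, piecewise monotone boundary. He proves its continuity from conditions imposed only near the boundary, one of which is that the drift of the gain be strictly negative. Lipschitz continuity and differentiability of a given boundary are obtained in \cite{DS} and \cite{DL}. Smoothness and analyticity of such curves in classical settings go back to Friedman \cite{F75,F76}.

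The PDE theory needs no assumption on the shape. It splits the free-boundary into regular and singular points and identifies the blow-ups \cite{CPS,BDM,LM}. Finer results on the singular set have been proved for solutions that are monotone in time: see \cite{FRS} for the Stefan problem and \cite{EKM,Mu} for the supercooled one. In the elliptic obstacle problem in the plane, Sakai \cite{Sa} gave a complete local description of the free-boundary for analytic data. In particular, components of the contact set do not accumulate. We do not know of a parabolic result of this kind without monotonicity, and in fact the local statement is false (Remark \ref{example}).

Our purpose is to prove a global statement. We assume that the free-boundary is bounded locally in time and that, near all of its points, $G$ is analytic and $G_t+\frac12G_{xx}<0$. Theorem \ref{main} shows that before maturity the free-boundary is made of analytic arcs and a closed countable set of exceptional points. These can accumulate only at a time when the free-boundary contains both a \emph{flat point}, where the value exceeds the gain by less than a quadratic amount, and a \emph{double point}, where a stopping interval degenerates to a point, here to infinite order. Times with flat points are locally finite. Whether accumulation can really occur at such times is left open. It cannot when the sections of the stopping set are intervals, and then we obtain finiteness (Corollary \ref{finite}). This covers the American put with analytic time-dependent coefficients and negative interest rate.

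The main difficulty is to exclude infinitely many stopping regions that shrink to a point faster than any power of time. We forbid stopping in the late ones and continue the resulting value function, along with the neighbouring boundaries, to complex times. Each remaining region then contributes with the same sign to a Taylor coefficient of high order, as in Pringsheim's theorem on power series with positive coefficients. Since these coefficients are small, the regions must be smaller still, and an iteration shows that they are absent. The complex domains are half-planes with a logarithmic correction, reminiscent of those in \cite{Il}, and the iteration is of Denjoy--Carleman type.

Section 2 contains the assumptions, the known facts that we use and the counterexample. Section 3 shows that all singular points, except double points of infinite order, are isolated. Section 4 treats the remaining points and Section 5 gives the main results.

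\section{Setting and Assumptions}

From now on $t$ denotes the time left to maturity and we rescale space so that $X=x+\sqrt2B$. We also allow a separate terminal gain $\Phi$. Thus \eqref{intro} is a special case of
\[
V(t,x):=\sup_{0\le\tau\le t}\EE_x\big[G(t-\tau,X_\tau)I_{\{\tau<t\}}+\Phi(X_t)I_{\{\tau=t\}}\big],\qquad 0\le t\le T.
\]
Fix an open interval $\mathcal I\subset(0,T)$ and put $u:=V-G$. In $\mathcal I\times\R$ let $\CC:=\{u>0\}$ be the continuation set, $\DD:=\{u=0\}$ the stopping set and $\Gamma:=\partial\CC$ the free-boundary. Let $L:=\partial_t-\partial_{xx}$ and $K(t,x):=(4\pi t)^{-1/2}e^{-x^2/4t}$. We assume throughout:
\begin{itemize}
\item[(\textbf{A.1})] \emph{$G$ and $\Phi$ are continuous, $|G|+|\Phi|\le Ce^{C|x|}$ and $\Phi\ge G(0,\cdot)$.}
\item[(\textbf{A.2})] \emph{$\Gamma$ is bounded over each compact subinterval of $\mathcal I$.}
\item[(\textbf{A.3})] \emph{$G$ is real analytic in a neighbourhood of $\Gamma$, and $f:=LG>0$ on $\Gamma$.}
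\end{itemize}
The inequality in (\textbf{A.3}) is condition (C.1) of \cite{DeA}. By standard theory $V$ is continuous, has exponential growth, satisfies $LV\ge0$, and is caloric in $\CC$.

For $z=(t_z,x_z)$ put $Q_r(z):=(t_z-r^2,t_z]\times(x_z-r,x_z+r)$, and let $Q_r:=Q_r(0)$. We use the following local facts (cf.~\cite{BDM} and \cite[Sections 3 and 4]{LM}).
\begin{itemize}
\item[(\textbf{F.1})] Near $\Gamma$ one has $Lu=-fI_{\{u>0\}}$, and $u_t$, $u_{xx}$ are locally bounded. Non-negative solutions of this equation obey the comparison principle. They are non-degenerate: $\sup_{Q_r(z)}u\ge cr^2$ for $z$ in the closure of $\{u>0\}$.
\item[(\textbf{F.2})] For $z\in\Gamma$ the functions $u(t_z+r^2t,x_z+rx)/(r^2f(z))$ converge as $r\to0$, locally uniformly in $\{t\le0\}$. The limit is either $\frac12(x^\pm)^2$, and $z$ is \emph{regular}, or
\[
m|t|+\tfrac12(1-m)x^2\qquad\text{with } m=m(z)\in[0,1],
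\]
and $z$ is \emph{singular}. The singular set $\Sigma$ is closed, $m$ is continuous on it, and the convergence is locally uniform in $z\in\Sigma$.
\end{itemize}
A singular point is a \emph{double point} if $m=0$ and a \emph{flat point} if $m=1$. Thus $z\in\Gamma$ is flat exactly when $u(t_z,x)=o(|x-x_z|^2)$. A singular point which is not flat is an isolated zero of $u(t_z,\cdot)$. We call $z\in\Gamma$ \emph{ordinary} if, near $z$, $\Gamma$ is the graph of a $C^\infty$ function $x=b(t)$ on an open interval. The other points of $\Gamma$ are called \emph{nodes}. When studying a point we translate it to the origin and normalise $f(0)=1$.

The next lemma is essentially known (cf.~\cite{BDM,KN}).

\begin{lemma}\label{convex}
If the origin is a regular or a double point, then $u_t\to0$ and $u_{xx}\to1$ as $(t,x)\to0$ in $\CC$. If it is regular, then it is ordinary, $u$ vanishes on one side of $\Gamma$, and $u$ is smooth up to $\Gamma$ on the other side.
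\end{lemma}
\begin{proof}
Two solutions with data $f_1,f_2$ satisfy $L|u_1-u_2|\le|f_1-f_2|$. Applying this to time translates gives $L|u_t|\le C$. By uniqueness in the Cauchy problem, the rescalings in (\textbf{F.2}) converge to the same stationary profile for $t>0$ too. Their time derivatives are bounded and tend to zero for $x\ne0$, by interior estimates and non-degeneracy. The mean value inequality for $|u_t|$ gives the first claim.

Hence $u(t,\cdot)$ is convex and $C^1$ on some $[-\ell,\ell]$ for small $|t|$. Its Legendre transform $v(t,y):=\max_{|x|\le\ell}(xy-u(t,x))$ satisfies
\begin{equation}\label{leg}
v_t=f(t,v_y)-1/v_{yy}
\end{equation}
at the non-zero values $y$ of $u_x$, and there $v_{yy}\to1$ as $(t,y)\to0$. If the blow-up is $\frac12(x^+)^2$, then $\DD=\{x\le b(t)\}$ locally, with $b(t)=v_y(t,0+)$, and $v(t,0)=0$. Equation \eqref{leg} is uniformly parabolic and concave, so $v$ is smooth up to $y=0$ \cite[Chapter XIV]{Li}.
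\end{proof}

\begin{remark}\label{example}
Analyticity is needed along the whole of $\Gamma$. Let $A\subset(0,T)$ be a Cantor set, possibly of positive measure. Take a function $g\ge0$ of Gevrey class $3/2$ with zero set $A$, and Tychonoff's caloric function $W:=\sum_ng^{(n)}(t)x^{2n}/(2n)!$. Let $\chi\in C_c^\infty(\R)$ equal one on $[-3,3]$ and put
\[
V:=\chi W-\big((|x|-2)^+\big)^2,\qquad
G:=\begin{cases}-x^2/2,&|x|\le1,\\ \chi W-(|x|-2)^2,&|x|\ge3/2,\end{cases}
\]
with a smooth convex combination of the two expressions in between. After multiplying $g$ by a small constant we have $V\ge G$ and $LV\ge0$, with $LV=0$ for $|x|<2$. Moreover $\{V=G\}=\{|x|\ge2\}\cup(A\times\{0\})$. By It\^o's formula $V$ is the value function for $\Phi=V(0,\cdot)$. All our assumptions hold, except that $G$ is only $C^\infty$ near $x=\pm2$. Yet every point of $A\times\{0\}$ is a node, although $G$ is a polynomial near $x=0$.
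\end{remark}

\section{Isolated singular points}

A singular point $z$ with $0<m<1$ is the only zero of $u$ in some $Q_r(z)$. By (\textbf{F.2}) the radius is uniform for nearby singular points, so $z$ is isolated in $\Sigma$. For $m=1$ and $m=0$ we use a second blow-up and the following choice of scales.

\begin{lemma}\label{scales}
Let $E(r)\ge0$ be defined for small dyadic $r$, with $p:=\liminf_{r\to0}\log E(r)/\log r$ finite, and let $\eta>0$. Call $r$ \emph{good} if $E(r)>0$ and $E(\lambda r)\le E(r)\max(\lambda^{p-\eta},\lambda^{p+\eta})$ whenever the left-hand side is defined. There are arbitrarily small good $r$. If $E(2^{\pm1}r)/E(r)\to2^{\pm p}$ as $r\to0$ along good values, then all small dyadic $r$ are good.
\end{lemma}
\begin{proof}
Put $e_j:=2^{pj}E(2^{-j})$, so that $\limsup j^{-1}\log e_j=0$. Let $j(k)$ maximise $e_j2^{-\eta|j-k|}$. Then $2^{-j(k)}$ is good by the triangle inequality, and $j(k)\to\infty$ since $\sup_je_j2^{\eta j}=\infty$. Under the last hypothesis $j(k)=k$ for large $k$, as otherwise one step towards $k$ would increase the maximum.
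\end{proof}

We always take $\eta\in(0,1)$ so small that $[p-\eta,p+\eta]$ contains no integer other than, possibly, $p$. For monotone solutions with constant $f$, expansions at flat points were studied in \cite{HV,EKM}.

\begin{theorem}\label{flat}
Under \emph{(\textbf{A.1})--(\textbf{A.3})} every flat point is isolated in $\Sigma$.
\end{theorem}
\begin{proof}
Let the origin be flat. Let $\nu:=fI_\DD\,dt\,dx$, restricted to a small neighbourhood, so that $V-K*\nu$ is caloric there. The symbol $o(\cdot)$ refers to $R\to0$ and $z\to0$ in $\Sigma$. Put
\begin{gather*}
u_{z,R}:=u-K*(I_{Q_R(z)}\nu),\qquad w_{z,R}(\xi):=u_{z,R}(t_z,x_z+\xi),\\
d_z(R):=\sup\{t_z-t:(t,x)\in\DD\cap Q_R(z)\}.
\end{gather*}

\emph{Step 1: basic estimates.} By (\textbf{F.2}) we have $d_z(R)=o(R^2)$. Since $0\le u-u_{z,R}\le Cd_z(R)$, we get $u_{z,R}=t_z-t+o(R^2)$ on $Q_R(z)$, where also $Lu_{z,R}=-f$. In the square $|\re\xi|+|\im\xi|<R$ one has
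\[
|K(a,\xi-y)|\le K(a,|y|-R)\ \text{ if }|y|\ge R,\qquad |K(a,\xi-y)|\le2K(a,\re\xi-y)\ \text{ if }a\ge R^2.
\]
So $w_{z,R}$ is holomorphic and bounded by $C$ in that square. Put $E_z(R):=\sup_{|\xi|\le R/2}|w_{z,R}|$.

The same bounds and a cut-off give interior estimates for caloric functions at complex $x$. Apply them to $u_{z,R}+G-G_2-f(z)(t_z-t)$, where $G_2$ is the Taylor polynomial of $G$ at $z$ of parabolic degree two. We get $E_z(R)=o(R^2)$ and
\begin{equation}\label{dt}
\partial_tu_{z,R}=-1+o(1)\qquad\text{for }t_z-R^2/4\le t\le t_z,\quad x\in\mathbb C,\ |x-x_z|\le R/2 .
\end{equation}
As $u\ge u_{z,R}$, this proves the first of the two estimates
\begin{equation}\label{two}
d_z(R)\le2E_z(2R),\qquad \sup_{|\xi|\le R/4}|w_{z,R}-w_{z,R/2}|=o(d_z(R)).
\end{equation}
The second holds because the sources in $Q_R(z)\setminus Q_{R/2}(z)$ are at spatial distance at least $R/2$ from $z$, and
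\begin{equation}\label{gauss}
|K(a,\xi-y)|\le a^{-1/2}e^{-y^2/16a}\qquad\text{for }|\xi|\le|y|/2 .
\end{equation}

\emph{Step 2: infinite order.} Drop the index $z=0$ and suppose that $E(R)=O(R^N)$ for all $N$. We claim that $u(0,\cdot)=0$ and that $u>0$ for $t<0$, near the origin. By \eqref{two}, $d(R)\le R^{100}$ for small $R$, so points $(-a,y)\in\DD\cap Q_R$ satisfy $|y|\ge a^{0.01}$.

Fix a small $R$ with $d:=d(R)>0$ and put $n:=\lfloor d^{-0.9}\rfloor$, $h:=d^{0.1}$. Each Taylor coefficient of $w_{R'}$ at $0$ tends to zero with $R'$. Hence the coefficients of $w_R$ are those of $-K(a,\cdot-y)$, integrated against $\nu$ over $Q_R$. By \eqref{gauss} and Cauchy's estimate, those of order at most $n$ are bounded by
\[
\sup_{0<a\le d}a^{-n-1/2}\exp(-a^{-0.98}/16)\le e^{-n}.
\]
Therefore $|w_R|\le C2^{-n}$ for $|\xi|\le R/4$. The harmonic measure of this disc in the square is at least $ch^2$ at points within $h/4$ of $[-R+h,R-h]$. Since $nh^2\ge cd^{-0.7}$, the two-constants theorem gives $|w_R|+|w_R''|\le d^3$ on that interval.

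For $|x|\le R-h$ and $-d\le t\le0$ we have $|\partial_t^2u_R|\le Ch^{-4}$, and $\partial_tu_R=w_R''-f$ at $t=0$. Thus $u\ge u_R\ge|t|/2-d^3$ there, which gives
\[
d\big(R-d(R)^{0.1}\big)\le d(R)^2 .
\]
Iterating, $d(R/2)=0$. So $u>0$ for $t<0$ in $Q_{R/2}$, and $u(0,\cdot)=w_{R/2}$ is analytic with zero Taylor series. The claim follows.

\emph{Step 3: finite order.} Otherwise Lemma \ref{scales} applies to $E_0$, with $p\ge2$. By \eqref{two}, along a subsequence of any sequence of good $R\to0$, the functions $w_{0,\lambda R}(R\xi)/E_0(R)$ converge uniformly on $|\xi|\le\lambda/2$, for every dyadic $\lambda$, to one non-zero entire function $\varphi$. It satisfies $|\varphi(\xi)|\le C\max(|\xi|^{p-\eta},|\xi|^{p+\eta})$. So $p$ is an integer and $\varphi=c\xi^p$. By Lemma \ref{scales} all small dyadic $R$ are good.

Suppose that $z_k=(t_k,x_k)\in\Sigma\setminus\{0\}$ tends to $0$. Using (\textbf{F.2}) at the later of the points $0$ and $z_k$ gives $t_k=o(x_k^2)$. Take a dyadic $R=R_k\in[|x_k|,2|x_k|)$ and put $S:=E_0(R)+|t_k|$. We may assume that $x_k/R\to\xi_1\ne0$. Let
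\[
Q:=(-64R^2,t_k^+]\times(-8R,8R),\qquad\tilde u:=u-K*(I_Q\nu).
\]
On $\DD\cap Q$ we have $|t|\le CS=o(R^2)$. As in \eqref{dt}, $\tilde u(t_k,\cdot)=w_{0,8R}-t_k+o(S)$ on the disc of radius $4R$. By \eqref{gauss}, $w_{z_k,4R}(\xi)=\tilde u(t_k,x_k+\xi)+o(S)$ for $|\xi|\le2R$. Hence, along a subsequence and for each dyadic $\lambda\le4$,
\[
w_{z_k,\lambda R}(R\xi)/S\to\varphi_1(\xi):=c'(\xi+\xi_1)^p-c''\quad\text{on }|\xi|\le\lambda/2,\qquad(c',c'')\ne(0,0).
\]
Let $\rho_k$ maximise $E_{z_k}(\rho)\rho^{-3/2}$ among dyadic $\rho\le4R$. If $\rho_k/R\to0$ along a subsequence, blowing up at $z_k$ on the scale $\rho_k$ gives a non-zero entire function bounded by $C|\xi|^{3/2}$, which is impossible. So $E_{z_k}(\lambda R)\le CS\lambda^{3/2}$, and $\varphi_1(0)=\varphi_1'(0)=0$. This forces $c'=c''=0$. The contradiction shows that the origin is isolated in $\Sigma$.

Finally, consider the set of $x$ such that $(0,x)$ is flat and not isolated in $\Sigma$. It is closed, and it is open by Steps 2 and 3. By (\textbf{A.2}) it is empty.
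\end{proof}

Now let the origin be a double point. For small $|t|$ define the \emph{gap} $g(t):=\min_{|x|\le\ell}u(t,x)$, and the \emph{width} $\omega(t)$ of the interval on which this minimum is attained. Then $g\omega=0$, equation \eqref{leg} holds for small $y\neq0$, and
\[
v(t,0)=-g(t),\qquad v_y(t,0+)-v_y(t,0-)=\omega(t).
\]
When $g(t)>0$, \eqref{leg} holds across $y=0$. The double point has \emph{infinite order} if $g(t)+\omega(t)=O(|t|^N)$ as $t\uparrow0$, for every $N$. In the next proof, the use of bent comparison solutions is inspired by \cite{FRS}, and the frequency argument is that of \cite{Po,DGPT}.

\begin{theorem}\label{double}
Under \emph{(\textbf{A.1})--(\textbf{A.3})}, a double point which is not of infinite order is isolated in $\Sigma$. Moreover one of the following holds near it:
\begin{itemize}
\item[(a)] $u>0$ for $t<0$;
\item[(b)] for $t\le0$ one has $\DD=\{\beta_-(t)\le x\le\beta_+(t)\}$, where $\beta_\pm$ are smooth up to $t=0$ and $u$ is smooth up to these curves from outside.
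\end{itemize}
\end{theorem}
\begin{proof}
\emph{Step 1: comparison solutions.} Fix $N$. For a real polynomial $\gamma$ of degree at most $N$ put $|\gamma|_r:=r^{-1}\sup_{[-r^2,0]}|\gamma|$. Let $v^\gamma$ be the Cauchy--Kovalevskaya solution of \eqref{leg} with $v^\gamma(t,0)=0$ and $v^\gamma_y(t,0)=\gamma(t)$. After parabolic rescaling by $r$ it depends analytically on $r$ and on the rescaled coefficients of $\gamma$, and it equals $y^2/2$ when these vanish. We may rescale by any fixed multiple of $r$. So, as $r,|\gamma|_r,|\gamma'|_r\to0$, we have on each $Q_{\lambda r}$
\begin{equation}\label{lin}
v^\gamma_{yy}\to1,\qquad v^\gamma-v^{\gamma'}=P^{\gamma-\gamma'}+o\big(r^2|\gamma-\gamma'|_r\big).
\end{equation}
Here $P^\gamma$ is the caloric polynomial, odd in $y$, with $P^\gamma_y(t,0)=\gamma(t)$. Let $\mathcal P$ be the space of these polynomials and, with $c$ small,
\[
E(r):=\min\{\|v^\gamma-v\|_{L^\infty(Q_r)}:|\gamma|_r\le c\}.
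\]
Then $E(r)=o(r^2)$, and minimisers $\gamma_r$ satisfy $|\gamma_r|_r\to0$. For $-r^2<t\le0$ we have $g(t)\le E(r)$. Second differences in $y$ give $\omega(t)y\le Cy^2+4E(r)$ for $0<y<r$, so $\omega(t)\le CE(r)^{1/2}$. As the order is not infinite, we can fix $N$ so that the exponent $p$ of Lemma \ref{scales} is less than $N$.

The difference $w=v^\gamma-v$ solves $w_t=aw_{yy}+bw_y$, with $a=1/(v_{yy}v^\gamma_{yy})$ and $b$ bounded, off the set $\{y=0,\,w=0\}$. Also
\begin{equation}\label{sig}
w(t,0)=g(t)\ge0,\qquad w_y(t,0-)-w_y(t,0+)=\omega(t)\ge0 .
\end{equation}
So $w$ is a viscosity supersolution and $\max(w,\mu)$ is a subsolution for $\mu>0$. This gives uniform H\"older estimates, as follows. In a cylinder centred on the axis let $\mu$ be the midpoint of the range of $w$. If $\mu\le0$, then $w\ge\mu$ on the axis, and a barrier on each side raises the infimum in a smaller cylinder. If $\mu>0$, the weak Harnack inequality, applied to $w-\inf w$ or to $\sup w-\max(w,\mu)$, reduces the oscillation.

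\emph{Step 2: blow-up.} Let $r\to0$ along good values and put $w_r(t,y):=(v^{\gamma_r}-v)(r^2t,ry)/E(r)$. By \eqref{lin}, $r^2|\gamma_{\lambda r}-\gamma_r|_r\le C_\lambda E(r)$. So the $w_r$ are locally bounded, and a subsequence converges locally uniformly in $\{t\le0\}$. The limit $w$ satisfies
\begin{equation}\label{thin}
w(t,0)\ge0,\qquad Lw\ge0,\qquad Lw=0\ \text{ off }\{y=0,\,w=0\}.
\end{equation}
By \eqref{lin} again, $E(\lambda r)/E(r)$ tends to the distance from $w$ to $\mathcal P$ in $L^\infty(Q_\lambda)$. The odd part of $w$ is caloric, because $Lw$ is a measure on the axis. Its distance from $\mathcal P$ on $Q_\lambda$ is $O(\lambda^{p+\eta})$ as $\lambda\to\infty$, so it belongs to $\mathcal P$ by interior estimates. We remove it by modifying $\gamma_r$. Then $w$ is even and non-zero, and $\sup_{Q_\lambda}|w|\le\max(\lambda^{p-\eta},\lambda^{p+\eta})$ for dyadic $\lambda$.

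By comparison, $w$ is the variational solution of the thin obstacle problem \eqref{thin}. That is, $W(\sigma,\xi):=w(-e^{-2\sigma},e^{-\sigma}\xi)$ is the gradient flow in $L^2(e^{-\xi^2/4}d\xi)$ of $\phi(W):=\|W_\xi\|^2$ on the cone $\{W(0)\ge0\}$. Homogeneity of $\phi$ and the chain rule \cite{Br} give $\langle W_\sigma,W\rangle=-2\phi$ and $\phi'=-\|W_\sigma\|^2$. By the Cauchy--Schwarz inequality the frequency $-(\log\|W\|)'=2\phi/\|W\|^2$ is non-increasing, and it is constant only for homogeneous $w$.

The growth bounds place its limits at $\sigma=\pm\infty$ in $[p-\eta,p+\eta]$. Normalised translates of $W$ are compact, so each limit is the degree of a homogeneous solution. On $\xi>0$ such a solution is a Neumann or a Dirichlet eigenfunction of the Hermite operator, hence its degree is an integer. It follows that $p$ is an integer, that $w$ is homogeneous of degree $p$, and that all small dyadic $r$ are good. Furthermore, for $t<0$,
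\[
w(t,0)>0\ \text{ if $p$ is even},\qquad w(t,0)=0>w_y(t,0+)\ \text{ if $p$ is odd}.
\]

\emph{Step 3: $p$ even.} The convergence at all scales gives (a). Let $u^\circ$ solve $Lu^\circ=-f$ in a small box around the origin, with the boundary values of $u$. Then $u^\circ\le u$, with equality for $t\le0$. Its minimum $g^\circ(t)$ in $x$ is smooth and vanishes to finite order at $0$. If $g^\circ>0$ for small $t>0$, the origin is an isolated point of $\DD$.

Otherwise $g^\circ$ is negative and decreasing for small $t>0$. Fix such a time $t_1$. The maximum principle gives $u-u^\circ\le-g^\circ(t_1)$ for $t\le t_1$. Hence the difference $v^\circ-v$ of the Legendre transforms attains its maximum over $\{t\le t_1\}$ at $(t_1,0)$. It vanishes for $t\le0$ and solves a linear parabolic equation on each side of the axis. Hopf's lemma gives $\omega(t_1)>0$. Singular points near the origin have $m<1$ and are isolated zeros in space, so there is none at time $t_1$.

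\emph{Step 4: $p$ odd.} We claim that $\omega>0$ for small $t<0$. If not, $\omega(r^2t_r)=0$ along a sequence of dyadic $r\to0$, with $t_r\in[-1,-1/4]$. For suitable $0<\alpha<c$ the limit satisfies $w\le-2c|y|$ on $[t_r-\alpha,t_r]\times[-\alpha,\alpha]$. The function $\zeta:=-c|y|-y^2+t_r-t$ is a strict supersolution of the equation for $w_r$ off the axis. For small $r$ it exceeds $w_r$ on the parabolic boundary of the rectangle, while $w_r\ge\zeta$ at $(t_r,0)$. So $w_r-\zeta$ has a non-negative maximum at some $(t',0)$. By \eqref{sig}, $\omega(r^2t')>0$. Then $w_r(t',0)=0$, which forces $t'=t_r$, a contradiction.

In a small box let $u_\pm$ solve the equation in (\textbf{F.1}) with boundary values $uI_{\{\pm u_x>0\}}$. Then $u_\pm\le u$. For $t\le0$ the gap vanishes, so $u_\pm=uI_{\{\pm u_x>0\}}$ by uniqueness. The origin is thus a regular point of $u_\pm$. Lemma \ref{convex} provides smooth boundaries $\beta_\pm$ for small $|t|$, and (b) holds. The function $\beta_+-\beta_-$ equals $\omega$ for $t\le0$, so it vanishes to finite order. If it is positive for small $t>0$, then $u=u_++u_-$ for these times, by uniqueness. If it is negative, then $u\ge\max(u_+,u_-)>0$ near the origin for $t>0$. In both cases there is no other singular point nearby.
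\end{proof}

Note that each time section of $\Sigma$ is finite, by Theorem \ref{flat}, (\textbf{F.2}) and (\textbf{A.2}).

\section{Double points of infinite order}

\begin{theorem}\label{infinite}
Assume \emph{(\textbf{A.1})--(\textbf{A.3})}. Let $z$ be a double point of infinite order and suppose that there is no flat point at time $t_z$. Then, near $z$, the set $\DD$ is either the graph of an analytic function $x=b(t)$ or the part $t\le t_z$ of such a graph.
\end{theorem}

The proof takes up this section. Let $t_z=0$. Call $x$ \emph{passable} if $u>0$ for $t<0$ near $(0,x)$, or if $(0,x)$ is a double point of infinite order. Let $J$ be the largest open interval of passable points containing $x_z$. Let $x_1,\dots,x_k$ be the double points of infinite order in $J$, and $g_j$ their gaps.

A finite end of $J$ is a regular point or is as in Theorem \ref{double}(b). So for small $\theta>0$ the ends lie on smooth curves $\beta_1(t)<\beta_2(t)$, $-\theta\le t\le0$. The function $V$ is smooth up to them from inside, and $u=u_x=0$ on them. If an end is infinite, the terms that refer to it are omitted. Let $\nu=\sum_j\nu_j$ be the measure $fI_\DD\,dt\,dx$ between the curves, for $-\theta\le t\le0$, with $\nu_j$ supported near $x_j$. We write $\nu[\tau,\tau']$ for the mass of a time interval and $\nu^\tau$ for the restriction to $\{t<\tau\}$. Put $g:=\sum_jg_j$ and
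\[
\eps(\tau):=\nu[\tau,0]+\sup_{[\tau,0]}g,
\]
with $\eps(\tau):=\eps(-\theta)$ for $\tau<-\theta$. Then $\eps(\tau)=O(|\tau|^N)$ for all $N$. The main task is to show that $\eps(\tau)=0$ for some $\tau<0$.

For a caloric function $\varphi$ define the layer potentials
\[
S_i[\varphi](t,x):=\int_{-\theta}^t\big[(\dot\beta_i\varphi+\varphi_x)K+\varphi K_x\big]dr,
\]
where $\varphi,\varphi_x$ are evaluated at $(r,\beta_i(r))$ and $K,K_x$ at $(t-r,x-\beta_i(r))$. Between the curves Green's formula gives
\begin{equation}\label{green}
V=A_0+K*\nu+\sum_i(-1)^iS_i[V].
\end{equation}
The term $A_0$ comes from time $-\theta$ and is holomorphic for $|t|<\theta$, $x\in\mathbb C$. The densities in $S_i[V]$ are $\dot\beta_iG+G_x$ and $G$.

An integration by parts shows that $\partial_xS_i[\varphi]-S_i[\varphi_x]$ is a function of the same kind as $A_0$. Put $q_i(t):=V_{xxx}(t,\beta_i(t))$. Differentiating $V_x=G_x$ and $V_t=G_t$ along $\beta_i$ gives
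\begin{equation}\label{q}
q_i=G_{tx}-f\dot\beta_i,\qquad\dot\beta_iV_{xxx}+V_{xxxx}=G_{tt}+\dot\beta_iG_{tx}.
\end{equation}
Differentiating \eqref{green} three times and using the jump relation, we find the Volterra system of the Stefan problem (cf.~\cite[Chapter 8]{F64}):
\begin{equation}\label{volt}
\tfrac12q_i(s)=(A_3+K_{xxx}*\nu)(s,\beta_i(s))+\sum_l(-1)^l\int_{-\theta}^s\big[(G_{tt}+\dot\beta_lG_{tx})K+q_lK_x\big]dr .
\end{equation}
Here $A_3$ is holomorphic like $A_0$, and the kernels in the integral are evaluated at $(s-r,\beta_i(s)-\beta_l(r))$. By \eqref{q} this is a fixed point equation for $\dot\beta=(\dot\beta_1,\dot\beta_2)$.

We now choose the complex domains. Fix a small $\ell>0$ such that the mutual distances of the points $x_j,\beta_i(0)$ lie in $[4\ell,1/(2\ell)]$ and $G$ is holomorphic within $2\ell$ of each of them. Put $\Lambda:=320/\ell^2$ and $\psi(y):=\Lambda y^2\log(1/y)$. We take $\theta$ small, and then $\delta>0$ much smaller. \emph{No constant below depends on $\delta$.} For $-\delta\le\tau\le0$ let
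\[
\Omega_\tau:=\{s\in\mathbb C:\ \tau+\psi(|\im s|)<\re s<4\delta,\ |\im s|<1/10\},\qquad T_\tau:=[-\theta,\tau]\cup\Omega_\tau .
\]
The sets $\Omega_\tau$ are convex, their diameters tend to zero with $\delta$, and $T_{\tau'}\subset T_\tau$ for $\tau<\tau'$. Integrals up to $s\in\Omega_\tau$ are taken along $[-\theta,\tau]\cup[\tau,s]$.

Let $r\neq s$ lie on this path and let $\ell\le|\re d|\le1/\ell$, $|\im d|\le C_1|s-\tau|$. If $\delta$ is small in terms of $C_1$, then
\begin{equation}\label{far}
|\partial_x^iK(s-r,d)|\le C\qquad(i\le6),
\end{equation}
with $C$ independent of $C_1$ and $\theta$. Indeed $\zeta:=s-r$ satisfies $|\im\zeta|\le|\im s|$ and $|\im\zeta|/\re\zeta\le|\im s|/\re(s-\tau)$. This implies $\re\zeta\ge\psi(|\im\zeta|)$, and $|s-\tau||\im\zeta|=o(\re\zeta)$ as $\delta\to0$. Hence
\[
\re(d^2/\zeta)\ge\tfrac12\ell^2\re\zeta/|\zeta|^2\ge\tfrac14\Lambda\ell^2\log(1/|\zeta|),
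\]
so that $|e^{-d^2/4\zeta}|\le|\zeta|^{20}$.

\begin{lemma}\label{cont}
For $-\delta\le\tau\le0$, system \eqref{volt} with $\nu^\tau$ in place of $\nu$ has a solution $\beta^\tau$ on $T_\tau$. It equals $\beta$ on $[-\theta,\tau]$, is holomorphic in $\Omega_\tau$, is real for real $s$, and satisfies $|\dot\beta^\tau|\le C$. For $\tau<\tau'$,
\begin{equation}\label{lip}
|\dot\beta^{\tau'}-\dot\beta^\tau|\le C\nu[\tau,\tau']\quad\text{on }T_{\tau'} .
\end{equation}
\end{lemma}
\begin{proof}
Consider holomorphic $\dot\beta$ on $\Omega_\tau$, real for real $s$, within distance one of the true value $\dot\beta(0)$. For $l=i$ the kernels are $K=(4\pi\zeta)^{-1/2}e^{-\zeta Q^2/4}$ and $K_x=-QK/2$, where $Q:=(\beta_i(s)-\beta_i(r))/\zeta$. This quotient is bounded, and Lipschitz in $\dot\beta$ for the supremum norm. For $l\ne i$ and for the term with $\nu^\tau$ we use \eqref{far}. So all the integrals are $O(\sqrt\theta)$, with Lipschitz constant $O(\sqrt\theta)$.

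The other terms are holomorphic functions of $(s,\beta_i(s))$. Their oscillation on $\Omega_\tau$ and their Lipschitz constants in $\dot\beta$ are at most $C(\theta)\operatorname{diam}\Omega_\tau$. The true value $\dot\beta(0)$ satisfies \eqref{volt} at $s=0$. Hence the fixed point map preserves the ball and has Lipschitz constant at most $1/2$.

By Cauchy's theorem, $\beta^\tau$ solves the same system on $T_{\tau'}$ with the path passing through $\tau'$; the proof of \eqref{far} applies in the triangle with vertices $\tau,\tau',s$. The systems for $\beta^\tau$ and $\beta^{\tau'}$ then differ by $O(\nu[\tau,\tau'])$, by \eqref{far}. The same contraction estimate on $[\tau,\tau']\cup\Omega_{\tau'}$ gives \eqref{lip}.
\end{proof}

Define $V^\tau$ by \eqref{green}, with $\beta^\tau$ and $\nu^\tau$ in place of $\beta$ and $\nu$. Near $x_j$ write
\[
u^\tau:=V^\tau-G=F^\tau+K*\nu_j^\tau,\qquad\text{so that } Lu^\tau=-f .
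\]
By \eqref{far}, $F^\tau$ is holomorphic and bounded, together with four $x$-derivatives, for $s\in\Omega_\tau$, $|\re x-x_j|\le\ell$, $|\im x|\le C_1|s-\tau|$. By \eqref{lip},
\begin{equation}\label{F}
|F^{\tau'}-F^\tau|\le C\nu[\tau,\tau']
\end{equation}
on the corresponding set for $\tau'$, and for real $x$ when $s\in[\tau,\tau']$. Also $u^0=u$ at real points with $s\le0$. Since $\nu$ has bounded density, at real points $K*(\nu-\nu^\tau)\le C(a+a^{-1/2}\nu[\tau,0])$ for each $a>0$. Therefore, at real points near $x_j$ with $s\le0$,
\begin{equation}\label{real}
K*(\nu-\nu^\tau)\le C\nu[\tau,0]^{1/2},\qquad|u-u^\tau|\le C\nu[\tau,0]^{1/2}.
\end{equation}

Fix a large constant $C_0$, to be specified. A pair $(\tau,h)$ with $-\delta\le\tau<\tau+h\le0$ is \emph{admissible} if
\[
\eps(\tau-a)\le C_0a^4\qquad\text{for all }a\ge h .
\]
The next lemma continues the gap to complex times.

\begin{lemma}\label{gap}
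For admissible $(\tau,h)$ there is a holomorphic function $M^\tau$ on $\Omega_{\tau+h}$, whose values do not depend on $h$, such that $|M^\tau|\le C$ and
\begin{equation}\label{Mg}
|M^\tau-g|\le C\nu[\tau,0]^{1/2}\quad\text{on }(\tau+h,0].
\end{equation}
If $\tau\le\tau'\le\min(\tau+h,-h)$, then on $\Omega_{\tau'+h}$
\begin{equation}\label{incr}
M^{\tau'}(s)-M^\tau(s)=\int_{\tau\le r<\tau'}\frac{\nu(dr,dy)}{\sqrt{4\pi(s-r)}}+O\big(\nu[\tau,\tau']\big).
\end{equation}
\end{lemma}
\begin{proof}
We work near one $x_j$ and sum over $j$ at the end. Put $f_j:=f(0,x_j)$ and let $y_\tau$ be a minimum point of $u(\tau,\cdot)$. Summing over dyadic intervals, admissibility gives
\begin{equation}\label{mom}
\int(\tau-r+h)^{-5/2}\nu^\tau(dr,dy)\le C .
\end{equation}

For small $a\ge h$ let $\tilde u_a:=F^0+K*\nu_j^{\tau-2a}$. For $\tau-a\le t\le0$ and real $x$, it has four bounded $x$-derivatives by \eqref{mom}, and $|\tilde u_a-u|\le Ca^2$ by the first bound in \eqref{real}. Since $u(0,x)\sim f_j(x-x_j)^2/2$, it follows that $\partial_{xx}\tilde u_a$ is close to $f_j$ when $a$, $\delta$ and $|x-x_j|$ are small. So the minimum point of $\tilde u_a(t,\cdot)$ is Lipschitz in $t$, and it lies within $Ca$ of every minimum point of $u(t,\cdot)$. Taking $a=|\tau-r|+h$ we obtain
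\begin{equation}\label{loc}
|y-y_\tau|\le C(|\tau-r|+h)\qquad\text{if $y$ minimises }u(r,\cdot).
\end{equation}
(This is trivial when $|\tau-r|$ is not small.) In particular \eqref{loc} holds on the support of $\nu_j$. At time $\tau+h$ the functions $u^\tau$ and $\tilde u_h$ differ by $O(h^2)$ and have bounded third derivatives. Hence
\[
u^\tau_x(\tau+h,y_\tau)=O(h),\qquad u^\tau_{xx}(\tau+h,y_\tau)=f_j+o(1)\quad\text{as }\delta\to0 .
\]

Now let $s\in\Omega_{\tau+h}$ and $|x-y_\tau|\le C_1|s-\tau|$. By \eqref{loc}, $|x-y|^2\le C|s-r|$ on the support of $\nu_j^\tau$, with $C$ independent of $C_1$ once $\delta$ is small. Thus $|\partial_x^iK(s-r,x-y)|\le C|s-r|^{-(i+1)/2}$. By \eqref{mom}, $u^\tau$ has four bounded $x$-derivatives on this set, and by the equation $u^\tau_{xs}$ and $u^\tau_{xxs}$ are bounded as well. It follows that
\[
|u^\tau_x(s,y_\tau)|\le C|s-\tau|,\qquad u^\tau_{xx}(s,x)=f_j+o(1).
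\]
For $C_1$ large, $u^\tau(s,\cdot)$ therefore has exactly one critical point in the disc, and this point is holomorphic in $s$. Let $M_j^\tau(s)$ be the critical value. For real $s$ it is the minimum of $u^\tau(s,\cdot)$ near $x_j$, so \eqref{real} gives \eqref{Mg}.

The pair $(\tau',h)$ is admissible too, and $|y_{\tau'}-y_\tau|\le Ch$. For $s\in\Omega_{\tau'+h}$ and $0\le\lambda\le1$, the function $(1-\lambda)u^\tau+\lambda u^{\tau'}$ has in the same way a critical point $\gamma_\lambda=y_\tau+O(|s-\tau|)$. Differentiating its critical value in $\lambda$ gives
\[
M_j^{\tau'}(s)-M_j^\tau(s)=\int_0^1(u^{\tau'}-u^\tau)(s,\gamma_\lambda)\,d\lambda .
\]
On the support of $\nu_j^{\tau'}-\nu_j^\tau$ we have $|\gamma_\lambda-y|\le C|s-r|$, and so $K(s-r,\gamma_\lambda-y)=(4\pi(s-r))^{-1/2}+O(1)$. Together with \eqref{F} this proves \eqref{incr}.
\end{proof}

The positivity of $\nu$ in \eqref{incr} allows smallness to be carried backwards in time.

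\begin{lemma}\label{step}
There is an absolute constant $\alpha\in(0,1)$ such that the following holds for small $\delta$. Let $0<\sigma\le\rho$, $-\delta+64\rho\le s_0\le0$, and let $n\ge1/\rho$ be an integer with $\rho\log n\le1/(1000\Lambda)$. Suppose that $(\tau,(s_0-\tau)/n)$ is admissible for all $\tau\in[s_0-64\rho,s_0-\sigma]$. Then
\[
\eps(s_0-\sigma)^\alpha\le\Big(\frac{\sigma}{64\rho}\Big)^n\quad\Longrightarrow\quad\eps(s_0-2\rho)\le e^{-n/4}.
\]
\end{lemma}
\begin{proof}
Write $[\varphi]_i:=(-1)^i\varphi^{(i)}(s_0)/i!$, $\tau_0:=s_0-64\rho$ and $\tau_1:=s_0-\sigma$. For $\tau\in[\tau_0,\tau_1]$, $M^\tau$ is bounded on the disc $|s-s_0|\le(s_0-\tau)/2$. On the left radius of this disc it is at most $C\eps(\tau)^{1/2}$, by \eqref{Mg}. The two-constants theorem and Cauchy's estimate give, with an absolute $\alpha\in(0,1)$,
\begin{equation}\label{coef}
|[M^\tau]_i|\le C\eps(\tau)^\alpha\big(4/(s_0-\tau)\big)^i\qquad(i\ge0).
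\end{equation}

Divide $[\tau_0,\tau_1]$ into intervals $[\tau,\tau']$ of length at most $h=(s_0-\tau)/n$. For one of them let $\Psi$ be the error term in \eqref{incr} and put $R:=s_0-\tau'-h$. Consider the circle
\[
s=\tau'+h+R/n+2R(1-e^{i\phi}),\qquad|\phi|\le\pi .
\]
With $y=|\im s|$ it satisfies $\re s-\tau'-h\ge R/n+y^2/(4R)>\psi(y)$. Indeed $\psi(y)\le y$, which settles $y<R/n$, and for $y\ge R/n$ we use $4\Lambda R\log(n/R)<1$. So the circle lies in $\Omega_{\tau'+h}$. On it $|s-s_0|^2\ge R^2(1-1/n)^2(1+c\phi^2)$. Cauchy's formula and $R\ge(1-2/n)(s_0-\tau)$ give
\[
|[\Psi]_n|\le Cn^{-1/2}(s_0-\tau)^{-n}\nu[\tau,\tau'] .
\]
On the other hand
\[
\big[(s-r)^{-1/2}\big]_n=4^{-n}\tbinom{2n}{n}(s_0-r)^{-n-1/2}\ge\tfrac12(n\delta)^{-1/2}(s_0-r)^{-n}.
\]
For small $\delta$ this positive term dominates the error. Summing over the intervals and using \eqref{coef} and the hypothesis,
\begin{equation}\label{key}
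\int_{\tau_0\le r<\tau_1}(s_0-r)^{-n}d\nu\le\sqrt n\,[M^{\tau_1}-M^{\tau_0}]_n\le C\sqrt n\,(16\rho)^{-n}.
\end{equation}

Now let $\tau:=s_0-8\rho$. Since $\eps(\tau_1)\le64^{-n}$, \eqref{key} gives $\nu[\tau,0]\le C\sqrt n\,2^{-n}$. It remains to estimate the gap. Cauchy's estimate applied to each increment \eqref{incr} gives
\[
|[M^\tau]_i|\le|[M^{\tau_1}]_i|+C2^i\int_{\tau\le r<\tau_1}(s_0-r)^{-i-1/2}d\nu .
\]
By \eqref{coef} and \eqref{key}, it follows that
\[
\sum_{i<n}|[M^\tau]_i|(2\rho)^i\le Cn8^{-n}+C\rho^{-1/2}\int_{\tau\le r<\tau_1}\Big(\frac{8\rho}{s_0-r}\Big)^nd\nu\le Cn2^{-n}.
\]
The terms with $i\ge n$ add at most $C2^{-n}$, because $M^\tau$ is bounded on the disc of radius $4\rho$. By \eqref{Mg}, $g\le Cn2^{-n/2}$ on $[s_0-2\rho,s_0]$. Hence $\eps(s_0-2\rho)\le Cn2^{-n/2}\le e^{-n/4}$, as $n\ge1/\delta$ is large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{infinite}]
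Put $\delta_k:=\delta(1+2^{-k})/2$ and $n_k:=\lceil\delta^{-4}\rceil^{2^k}$ for $k\ge0$. We prove by induction that
\begin{equation}\label{ind}
\eps(-\delta_k)\le n_k^{-8}.
\end{equation}
For $k=0$ and small $\delta$ this follows from the infinite order of vanishing. Assume it up to $k$, and put $\rho:=2^{-k-9}\delta$ and $\kappa:=\alpha/(8\log64)$. We apply Lemma \ref{step} successively at $s_0=-i\rho$, for $0\le i\le\delta_{k+1}/\rho$, with exponents $n^{(0)}=n_k$ and $n^{(i+1)}=\lceil\kappa n^{(i)}\rceil$. There are at most $2^{k+9}$ steps. So for small $\delta$, uniformly in $k$,
\[
n^{(i)}\ge\kappa^{2^{k+9}}n_k\ge n_k^{1/2}\ge1/\rho,\qquad\rho\log n^{(i)}\le\delta\log n_0\le1/(1000\Lambda).
\]
In the first step we take $\sigma$ so small that $\eps(-\sigma)^\alpha\le(\sigma/64\rho)^{n_k}$, which is possible since the order is infinite. In the later steps we take $\sigma=\rho$. Their hypothesis follows from the conclusion of the previous step, by the choice of $\kappa$.

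We must check admissibility. All the times involved satisfy $\tau\ge-\delta_k+2^{-k-3}\delta$. Let $a\ge h=(s_0-\tau)/n^{(i)}$, and suppose first that $a\ge n_k^{-2}$.
\begin{itemize}
\item If $\tau-a\ge-\delta_k$, then $\eps(\tau-a)\le n_k^{-8}\le a^4$.
\item If $-\delta_l\le\tau-a<-\delta_{l+1}$ with $l<k$, then $a\ge2^{-l-4}\delta$ and $\eps(\tau-a)\le n_l^{-8}\le a^4$.
\item If $\tau-a<-\delta$, then $a\ge\delta/8$ and $\eps(\tau-a)\le\eps(-9a)\le C_0a^4$.
\end{itemize}
The case $a<n_k^{-2}$ occurs only in the first step. There $|\tau-a|\le2n_ka\le2\sqrt a$, so $\eps(\tau-a)\le\eps(-2\sqrt a)\le C_0a^4$. The constant $C_0$ is determined by the bound $\eps(\tau)\le C|\tau|^8$ and does not depend on $\delta$. The last step yields $\eps(-\delta_{k+1})\le\exp(-n_k^{1/2}/4)\le n_{k+1}^{-8}$, and \eqref{ind} is proved.

Thus $\eps(\tau)=0$ for $\tau:=-\delta/2$. By \eqref{lip}, $\beta^\tau=\beta$ and $V^\tau=V$ for real $s\le0$. For $\tau<s<4\delta$ the function $V^\tau$ is caloric between the analytic curves $\beta_i^\tau$. Its boundary values are given by the jump relation and by integrals of the kind treated in Lemma \ref{cont}, so they are analytic in $s$. They agree with $G$ for $s\le0$, hence for $s>0$. Likewise $u^\tau$ is analytic near $z$, with an analytic curve $x=b(s)$ of minimum points. Its minimum vanishes for $s\le0$, hence identically.

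Since $LV\ge0$ and $V\ge G$, comparison gives $V\ge V^\tau$ between the curves. By the strong maximum principle, either $V=V^\tau$ up to some positive time, or $V>V^\tau$ for all $s>0$. In the first case $\DD$ is the graph of $b$ near $z$. In the second it is the part $s\le0$ of that graph.
\end{proof}

\section{Structure of the free-boundary}

\begin{theorem}\label{main}
Let \emph{(\textbf{A.1})--(\textbf{A.3})} hold. Then, in $\mathcal I\times\R$:
\begin{itemize}
\item[(i)] The flat points form a locally finite set.
\item[(ii)] Every accumulation point of nodes is a double point of infinite order, at a time when there is also a flat point. Hence the accumulation points form a locally finite set. The set of nodes and the set $Z$ of their times are closed and countable.
\item[(iii)] Over each component of $\mathcal I\setminus Z$, the free-boundary is a union of finitely many disjoint graphs of real analytic functions $x=b(t)$. These have finite limits at those ends of the component that lie in $\mathcal I$.
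\end{itemize}
\end{theorem}
\begin{proof}
The set of flat points is closed, so (i) follows from Theorem \ref{flat}.

Nodes form a closed subset of $\Sigma$, by Lemma \ref{convex}. By Section 3, an accumulation point of nodes is a double point of infinite order. By Theorem \ref{infinite}, there is a flat point at the same time. Such times are locally finite by (i) and (\textbf{A.2}), and each section of $\Sigma$ is finite. This gives (ii).

Over a component of $\mathcal I\setminus Z$, the projection of $\Gamma$ on the time axis is a proper local diffeomorphism. So $\Gamma$ consists there of finitely many disjoint smooth graphs. Translate a time of the component to $0$, and let $J$ be a component of the section of $\CC$ at that time. Its finite ends lie on graphs $\beta_i$. Such a graph either consists of regular points near time $0$, or has $\CC$ on both sides, in which case $V$ is caloric across it by (\textbf{F.1}). In both cases $V$ is smooth up to $\beta_i$, and $u=u_x=0$ on it. So \eqref{volt} holds with $\nu=0$ for $-\theta<s<4\delta$. By the contraction estimate of Lemma \ref{cont}, $\beta$ coincides near $0$ with the holomorphic function $\beta^{-\delta}$.

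Finally, the cluster set of a graph at an end of the component is a compact interval contained in a section of $\Gamma$. That section has finitely many singular points, and its regular points are isolated. So the interval is a point.
\end{proof}

\begin{coroll}\label{finite}
Let \emph{(\textbf{A.1})--(\textbf{A.3})} hold, and suppose that no time section of $\Gamma$ contains both a flat point and a double point. This is the case if each section of $\DD$, or each section of $\CC$, is an interval (possibly empty or unbounded). Then over each $[t_1,t_2]\subset\mathcal I$ with $t_1<t_2$, the free-boundary consists of finitely many points and finitely many analytic arcs, and $\DD$ has finitely many components.
\end{coroll}
\begin{proof}
A double point is isolated in its section of $\DD$ and disconnects the section of $\CC$. This proves the second sentence. By Theorem \ref{main}, finitely many times cut $[t_1,t_2]\times\R$ into open strips, in each of which $\DD$ is a finite union of graphs and of regions bounded by graphs. A component of $\DD$ that meets no strip consists of nodes, and there are finitely many nodes.
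\end{proof}

The results extend to every problem that becomes \eqref{intro} after an analytic change of space and time, with analytic time-dependent discounting, provided that the transformed problem satisfies (\textbf{A.1})--(\textbf{A.3}). We end with an example in which these assumptions can be verified. With a negative interest rate the American put may have two exercise boundaries \cite{BDS}, and with time-dependent coefficients their number may change in time \cite{IK}.

\begin{prop}
Consider the American put with strike $S_*$ and maturity $T$ in the model $dS=(r(t)-q(t))S\,dt+\sigma(t)S\,dB$, in calendar time. Suppose that $r$, $q$ and $\sigma$ are real analytic on $[0,T]$, with $r<0$ and $\sigma>0$. Then over each $[t_1,t_2]\subset(0,T)$ the exercise region has finitely many components, and its boundary consists of finitely many points and finitely many analytic arcs.
\end{prop}
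\begin{proof}
Discounting, a logarithm and an analytic time change reduce the problem to our setting, and (\textbf{A.1}) holds. Before maturity the price is positive and convex in $S$. So each section of $\DD$ is an interval contained in $\{S<S_*\}$. There $G$ is analytic, and $f$ is a positive multiple of $rS_*-qS$. On $\DD$ one has $f\ge0$, hence $q<0$ and $S\ge rS_*/q$. This gives (\textbf{A.2}).

Suppose that $f=0$ at a point $(t,x)\in\DD$. Then $f_x>0$ there, because $q<0$. Stop when $X$ leaves $(x-2a,x+a)$, or after time $a$ if that comes first. By It\^o's formula this rule exceeds the immediate gain by $f_x(t,x)a^3/3+O(a^4)$, which is positive for small $a$. This contradiction proves (\textbf{A.3}), and Corollary \ref{finite} applies.
\end{proof}

\end{document}
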